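# Crossover Estimation over AND/OR Search Spaces: Variance Reduction beyond the AND/OR Sample Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Gogate and Dechter showed that the variance of importance sampling does not increase when the samples are moved from an OR tree to an AND/OR tree, and from there to an AND/OR graph. We extend this sequence by a fourth estimator, the *AND/OR crossover mean*, which also recombines samples whose contexts differ. It uses the same samples and, for fixed values of its two parameters, the same order of time and space as the AND/OR sample graph mean. For every model, pseudo tree, proposal defined relative to that tree and sample size, it is unbiased and no worse than the graph mean under every convex loss.

We then quantify the gain. Suppose that the pseudo tree splits into blocks that interact only with adjacent blocks, and that the dependence of the proposal across blocks is bounded. With a time overhead determined by local quantities, a sample size proportional to the *sum* of the local weight variances suffices, whatever the domain sizes. On a family of networks with $n$ binary variables and a uniform proposal, bounded relative variance takes $2^{\Omega(\sqrt n)}$ samples with the graph mean, on every pseudo tree, and $O(\sqrt n)$ samples with the crossover mean. For tree-structured models with uniform proposals and large domains, the sample size of a suitably tuned crossover mean is minimax optimal up to an absolute constant, among nonnegative linear estimators that have the same evaluation budget and are never worse than conventional importance sampling.

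*Key words:* graphical models, importance sampling, AND/OR search spaces, variance reduction, convex order

## 1. Introduction

Importance sampling estimates the weighted counts of a graphical model, such as a partition function or a probability of evidence, by averaging the weights of samples drawn from a proposal distribution. A weight is a product of many local factors, so its relative variance is often exponential in the number of variables.

Gogate and Dechter (2012) reduce this variance by recombining the samples. Their main result (Theorems 4 and 5 of that paper) orders the AND/OR sample graph mean, the AND/OR sample tree mean and the conventional mean:

$$\mathrm{Var}[\widehat Z_{\rm graph}]\le \mathrm{Var}[\widehat Z_{\rm tree}]\le \mathrm{Var}[\widehat Z_{\rm or}].$$

The graph mean recombines two samples at a variable only if they agree on its entire context. When contexts or domains are large this seldom happens. Product-form and tensor estimators (Aitchison, 2019; Kuntz, Crucinio, and Johansen, 2022) need no such agreement, but their cost is quadratic in the number of samples even on a chain.

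Our idea is to exchange parts of samples whose contexts *differ*, by random moves that preserve the joint distribution of the samples. We cut the pseudo tree into $B$ blocks and produce $M$ versions of the sample graph inside each block. All versions have the same boundary nodes, so they can be assembled in $M^B$ ways. Each assembly is distributed exactly as the original sample graph, and one pass from the leaves to the root averages over all of them.

We prove four results about this average.

1. It is never worse than the graph mean, for any convex loss. This needs no assumption beyond those under which the graph mean is defined.
2. Suppose that only adjacent blocks interact and that the conditional distributions of the proposal have cross-ratios at least $\alpha>0$. Let $K_b$ be the local second moment of the weights in block $b$, let $K=\max_bK_b$, and let each block have at most $\Delta$ children. With time overhead $O(K\Delta/\alpha)$, the relative variance from $N$ samples is at most $\exp\big(32\sum_b(K_b-1)/(\alpha^2N)\big)-1$.
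3. On an explicit family of binary networks, $M=2$ lowers the required sample size from $2^{\Omega(\sqrt n)}$ to $O(\sqrt n)$.
4. On trees with uniform proposals and large domains, our general variance bound gives the optimal sample size, up to a constant, among nonnegative linear estimators that have the same evaluation budget and are never worse than $\widehat Z_{\rm or}$.

Section 2 gives background and Section 3 defines the crossover mean. Section 4 establishes the first two results, and Sections 5 and 6 the other two. We discuss related work in Section 7 and conclude in Section 8. The longer proofs are in the appendix.

## 2. Preliminaries and Background

A graphical model consists of variables $\mathbf X=\{X_1,\dots,X_n\}$ with finite domains and nonnegative functions $F_1,\dots,F_m$. Its weighted counts are $Z=\sum_{\mathbf x}\prod_jF_j(\mathbf x)$. We assume $Z>0$ and write $P(\mathbf x)=\prod_jF_j(\mathbf x)/Z$. The primal graph joins two variables when they are arguments of a common function. The *relative variance* of an estimate $\widehat Z$ is $\mathrm{Var}[\widehat Z]/Z^2$.

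**Definition 1 (Pseudo tree and context).** A pseudo tree $T$ is a rooted tree on $\mathbf X$ such that every edge of the primal graph joins a variable to one of its ancestors. The context $C_i$ of $X_i$ is the set of ancestors of $X_i$ that are adjacent in the primal graph to $X_i$ or to a descendant of $X_i$. We let $w^*\ge1$ bound the context sizes.

Two standard facts follow from the definition (Dechter and Mateescu, 2007). The set $C_i$ separates $X_i$ and its descendants from the remaining variables, and

$$C_i\subseteq\{X_j\}\cup C_j\quad\text{if $X_j$ is the parent of $X_i$.}\tag{1}$$

As in Gogate and Dechter (2012), the proposal is defined relative to $T$, meaning $Q(\mathbf x)=\prod_iQ_i(x_i\mid \mathbf x_{C_i})$, and it is positive wherever $P$ is. The weight $w(\mathbf x)=\prod_jF_j(\mathbf x)/Q(\mathbf x)$ then factors as $\prod_iw_i(x_i,\mathbf x_{C_i})$. Here $w_i$ is the product of the functions whose deepest argument is $X_i$, divided by $Q_i$.

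**Definition 2 (Sample means).** Let $\mathbf x^1,\dots,\mathbf x^N$ be independent samples from $Q$, and let $\#(\cdot)$ count the samples that contain a given partial assignment. With $0/0=0$,

$$\widehat Z_{\rm or}=\frac1N\sum_kw(\mathbf x^k),\qquad 
\widehat Z_{\rm graph}=\sum_{\mathbf x:\,Q(\mathbf x)>0}w(\mathbf x)\prod_i\frac{\#(x_i,\mathbf x_{C_i})}{\#(\mathbf x_{C_i})}.$$

The tree mean $\widehat Z_{\rm tree}$ is obtained by replacing each $C_i$ by the set of all ancestors of $X_i$.

These formulas are the value recursions of Gogate and Dechter, multiplied out. Their recursion computes $\widehat Z_{\rm graph}$ in time $O(nNw^*)$ and space $O(nN)$.

We write $Y\le_{\rm cx}Y'$ if $\mathrm{Ex}[\phi(Y)]\le\mathrm{Ex}[\phi(Y')]$ for every convex $\phi$. This implies that the means are equal and that $\mathrm{Var}[Y]\le\mathrm{Var}[Y']$.

## 3. AND/OR Crossover Importance Sampling

### 3.1. Recombining samples with different contexts

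Take two samples $(x,y)$ and $(x',y')$ from $Q(X)Q(Y\mid X)$, with $x\neq x'$. The sample graph cannot recombine them. Suppose that we replace them by $(x,y')$ and $(x',y)$ with probability

$$\frac{Q(y'\mid x)Q(y\mid x')}{Q(y'\mid x)Q(y\mid x')+Q(y\mid x)Q(y'\mid x')}.$$

The new pair has the same distribution as the old one. It also contains the same values of $X$ and of $Y$, so it still fits whatever was sampled above $X$ and below $Y$. On a chain we may therefore keep both the old and the new pairing at every edge. This at most doubles the number of arcs, and it can multiply the number of virtual samples by $2^{n-1}$.

### 3.2. Blocks, tables and moves

**Definition 3 (Blocks and keys).** Partition $T$ into $B$ connected subtrees, called blocks. The blocks form a rooted tree, and $chi(b)$ denotes the set of children of block $b$. Let $C_b$ be the context of the top variable of $b$. A *key* of $b$ is a set $R_b\subseteq C_b$ that contains $C_b\cap C_c$ for every $c\in chi(b)$.

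Every partition has keys, and we fix one for each block. By (1), the context of a variable in $b$ lies in $C_b\cup b$, and

$$C_c\subseteq R_b\cup b\quad\text{for }c\in chi(b).\tag{2}$$

All keys can be taken empty exactly when each $C_c$ lies in the parent block of $c$, that is, when only adjacent blocks interact.

**Example 1.** If the primal graph is a tree and $T$ is that tree, each variable can be its own block, with an empty key.

**Definition 4 (Table).** Fix a block $b$. For assignments $u$ to $C_b$ and $v$ to $b$, let $Q_b(v\mid u)$ be the product of the $Q_i$ over $X_i\in b$. Put $u_k=\mathbf x^k_{C_b}$ and $q_k=Q_b(\cdot\mid u_k)$.

A table $\omega$ consists of $N$ rows $(u_k,v_k)$ with $q_k(v_k)>0$. Its *counts* are the numbers $\#_\omega(x_i,\mathbf x_{C_i})$ of rows containing each assignment to $\{X_i\}\cup C_i$, for $X_i\in b$. For $\mathbf x=(u,v)$ define

$$\widehat Q_\omega(v\mid u)=\prod_{X_i\in b}\frac{\#_\omega(x_i,\mathbf x_{C_i})}{\#_\omega(\mathbf x_{C_i})}.$$

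The *sampled table* is the one with $v_k=\mathbf x^k_b$.

We use two random moves on tables. Neither changes the $u_k$.

* **Shuffle.** Record the counts and erase the $v_k$. Refill the columns of $b$, parents first. For each $X_i$ and each value of $C_i$, distribute the recorded values of $X_i$ uniformly at random among the rows that now have this value of $C_i$.
* **Crossover.** Divide the rows into classes according to their value on $R_b$. In a class of size $r$, number the rows modulo $r$, draw $z$ uniformly modulo $r$, and pair row $k$ with row $z-k$. Thus the partner of each row is uniform on its class. Independently for each pair $k\ne l$, exchange $v_k$ and $v_l$ with probability
$$\frac{q_k(v_l)q_l(v_k)}{q_k(v_l)q_l(v_k)+q_k(v_k)q_l(v_l)}.\tag{3}$$

**Lemma 1.** *A shuffle of $\omega$ is uniformly distributed on the tables that have the counts of $\omega$. Its $k$-th row is $(u_k,v)$ with probability $\widehat Q_\omega(v\mid u_k)$.*

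*Proof.* By (1) and induction, when column $X_i$ is refilled each value of $C_i$ occurs as often as it did in $\omega$. So the move is well defined. The number of ways to fill this column is a product of multinomial coefficients that does not depend on the earlier choices. Every table with the given counts arises from exactly one sequence of choices, which proves uniformity. Given the earlier columns, a row with context value $\mathbf x_{C_i}$ receives $x_i$ with probability $\#_\omega(x_i,\mathbf x_{C_i})/\#_\omega(\mathbf x_{C_i})$. ∎

**Lemma 2.** *Given $u_1,\dots,u_N$, both moves preserve the distribution $\prod_kq_k(v_k)$. For every $c\in chi(b)$, they also preserve the multiset of values that the rows give to $C_c$.*

*Proof.* The product $\prod_kq_k(v_k)$ is a function of the counts. By Lemma 1, a shuffle therefore redraws the table from its conditional distribution given the counts. For a fixed pairing, a crossover redraws it given the unordered pairs $\{v_k,v_l\}$. This proves the first claim.

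By (1), the counts determine the multiset of values of $C_c$, so a shuffle preserves it. By (2), an exchange between two rows with the same key value just exchanges their values on $C_c$. ∎

### 3.3. Estimating weighted counts

**Definition 5 (AND/OR crossover mean).** Fix integers $M,t\ge1$. In each block $b$, let $\omega_b^1$ be the sampled table. Obtain $\omega_b^{j+1}$ from $\omega_b^j$ by $t$ steps, each consisting of a shuffle followed by a crossover. All moves use fresh randomness. Put

$$\overline Q_b=\frac1M\sum_{j=1}^M\widehat Q_{\omega_b^j},\qquad
\widehat Z_{\rm cross}=\sum_{\mathbf x:\,Q(\mathbf x)>0}w(\mathbf x)\prod_b\overline Q_b(\mathbf x_b\mid\mathbf x_{C_b}).$$

For $M=1$ this is the graph mean. In general it is the value of the root block under the recursion

$$V_b(u)=\sum_v\overline Q_b(v\mid u)\prod_{X_i\in b}w_i(u,v)\prod_{c\in chi(b)}V_c\big((u,v)_{C_c}\big).\tag{4}$$

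```
Algorithm 1: AND/OR Crossover Importance Sampling
1  Draw N samples from Q
2  for each block b, from the leaves to the root:
3      table := sampled table of b;  V_b := 0
4      for j = 1, ..., M:
5          if j > 1, apply t shuffle-and-crossover steps to the table
6          compute the node values of the table's AND/OR sample graph,
           using V_c at the top OR nodes of each child block c
7          for each distinct sampled value u of C_b,
           add (value of the top OR node with context u) / M to V_b(u)
8  return the value of the root block
```

We charge $O(w^*)$ for evaluating one $w_i$ or $Q_i$, and for looking up one context value.

**Theorem 1 (Complexity).** *Algorithm 1 computes $\widehat Z_{\rm cross}$ in time $O(Mt\,nNw^*)$ and space $O(nN)$.*

*Proof.* By Lemma 2, recursion (4) calls $V_c$ only at sampled values of $C_c$. Line 6 computes the right side of (4) with $\widehat Q_{\omega_b^j}$ in place of $\overline Q_b$, and line 7 averages over $j$. A shuffle, a crossover and a value computation each use $O(N|b|)$ evaluations and lookups. Besides the samples, we store one table, its graph and at most $N$ numbers per block. Context values are stored as pointers to rows. ∎

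## 4. Variance Reduction

We first show that nothing is ever lost by the additional recombination, and then bound the variance that remains.

### 4.1. Comparison with the graph mean

**Theorem 2.** *For every model, pseudo tree $T$, proposal defined relative to $T$, choice of blocks and keys, and $N,M,t\ge1$,*

$$\widehat Z_{\rm cross}\le_{\rm cx}\widehat Z_{\rm graph}\le_{\rm cx}\widehat Z_{\rm tree}\le_{\rm cx}\widehat Z_{\rm or}.$$

*In particular, $\widehat Z_{\rm cross}$ is unbiased and $\mathrm{Var}[\widehat Z_{\rm cross}]\le\mathrm{Var}[\widehat Z_{\rm graph}]$.*

*Proof.* Regard all of $\mathbf X$ as one block. Given its counts, the sampled table is uniform, so Lemma 1 gives $\widehat Z_{\rm graph}=\mathrm{Ex}[\widehat Z_{\rm or}\mid\text{counts}]$. Ancestor sets also satisfy (1), so the same argument expresses $\widehat Z_{\rm tree}$ as the conditional expectation of $\widehat Z_{\rm or}$ given the counts formed with ancestor sets. The latter counts determine the former. The tower property and Jensen's inequality give the last two relations.

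Now return to the given blocks. Expanding the product in Definition 5 shows that $\widehat Z_{\rm cross}$ is the average, over $\mathbf j=(j_b)\in\{1,\dots,M\}^B$, of

$$Z_{\mathbf j}=\sum_{\mathbf x}w(\mathbf x)\prod_b\widehat Q_{\omega_b^{j_b}}(\mathbf x_b\mid\mathbf x_{C_b}).$$

Fix $\mathbf j$ and let $\Gamma_b$ be the counts of $\omega_b^{j_b}$. Reveal the blocks one at a time, parents first, each with all its tables. Given everything revealed before $b$, the sampled table of $b$ has distribution $\prod_kq_k$. By Lemma 2, so does $\omega_b^{j_b}$.

The conditional distribution of $\Gamma_b$ therefore depends only on the multiset $\{u_1,\dots,u_N\}$, and not on $j_b$. If $b$ has parent $b'$, then (1) and Lemma 2 show that this multiset is a marginal of $\Gamma_{b'}$, whatever $j_{b'}$ is. Hence the joint distribution of $(\Gamma_b)_b$ does not depend on $\mathbf j$.

Since $Z_{\mathbf j}$ is a fixed function of $(\Gamma_b)_b$, it has the distribution of $Z_{(1,\dots,1)}=\widehat Z_{\rm graph}$. Jensen's inequality for the average over $\mathbf j$ gives the first relation. ∎

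### 4.2. A finite-sample bound

The separation property of contexts gives $P(\mathbf x)=\prod_bP_b(\mathbf x_b\mid\mathbf x_{C_b})$, where $P_b$ is the conditional distribution of $b$ given $C_b$. When $P(u)=0$ we set $P_b(\cdot\mid u)=Q_b(\cdot\mid u)$. Below, $u$ and $u'$ range over values of $C_b$ that have positive probability under $Q$.

**Definition 6 (Local second moment and overlap).** Let $g_b(u,v)=P_b(v\mid u)/Q_b(v\mid u)$. Put

$$K_b=\max_u\sum_vQ_b(v\mid u)\,g_b(u,v)^2,\qquad\chi_b=K_b-1.$$

The *overlap* $\alpha$ is the largest number in $[0,1]$ such that

$$Q_b(v'\mid u)\,Q_b(v\mid u')\ge\alpha\,Q_b(v\mid u)\,Q_b(v'\mid u')\tag{5}$$

for all $b,v,v'$ and all $u,u'$ that agree on $R_b$.

The overlap does not depend on the functions $F_j$, which may contain zeros. It equals $1$ if each $Q_b$ depends on $u$ only through the key, for example if $Q$ is fully factorized.

For $\alpha>0$, define numbers $\theta_b$ from the leaves to the root by

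$$1+\theta_b=K_b\prod_{c\in chi(b)}(1+p\,\theta_c),\qquad p=\frac1M\Big(1+\frac{64}{\alpha t}\Big),\qquad\Theta=\sum_b\theta_b.\tag{6}$$

With $p=1$ the recursion would give $\prod_bK_b-1$ at the root, which is the usual bound on the relative variance of one weight. Crossover damps this growth by the factor $p$ at every block boundary.

**Theorem 3.** *Suppose that $\alpha>0$.*

*(a) If all keys are empty, then for every $N$,*
$$\frac{\mathrm{Var}[\widehat Z_{\rm cross}]}{Z^2}\le\exp\Big(\frac{16\,\Theta}{\alpha^2N}\Big)-1.$$

*(b) For general keys, let $\eta$ be the smallest positive probability under $Q$ of a value of a key. For every $N$ and $\varepsilon>0$,*
$$\Pr\big[|\widehat Z_{\rm cross}-Z|>\varepsilon Z\big]\le\frac1{\varepsilon^2}\Big(\exp\Big(\frac{32\,\Theta}{\alpha^2\eta N}\Big)-1\Big)+\frac B\eta\,e^{-\eta N/8}.$$

The proof is in Appendix A.1. In part (b) only the values of keys have to recur in the sample, and not the values of whole contexts.

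**Corollary 1.** *Suppose that all keys are empty and $\alpha>0$. Let $K=\max_bK_b$, and let each block have at most $\Delta\ge1$ children. Take either $t=1$ and $M\ge260K\Delta/\alpha$, or $t\ge64/\alpha$ and $M\ge8K\Delta$. Then*

$$\frac{\mathrm{Var}[\widehat Z_{\rm cross}]}{Z^2}\le\exp\Big(\frac{32}{\alpha^2N}\sum_b\chi_b\Big)-1.$$

*Proof.* In both cases $p\le1/(4K\Delta)$. Assume inductively that $\theta_c\le2(K-1)$ for the children of $b$. Then $y=p\sum_c\theta_c\le1/2$, so $\prod_c(1+p\theta_c)\le e^y\le1+2y$. Hence

$$\theta_b\le\chi_b+\frac1{2\Delta}\sum_{c\in chi(b)}\theta_c\le2(K-1).$$

Summing the first inequality over $b$ gives $\Theta\le2\sum_b\chi_b$. Now apply Theorem 3(a). ∎

### 4.3. Models of bounded degree and treewidth

A tree-partition of a graph divides its vertices into bags so that contracting the bags gives a forest. Wood (2009, Theorem 1) proved that every graph of treewidth $k\ge1$ and maximum degree $\delta\ge1$ has a tree-partition whose bags have fewer than $\frac52(k+1)(\frac72\delta-1)$ vertices.

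**Corollary 2.** *Let the primal graph be connected, with treewidth $k\geq 1$ and maximum degree $\delta$, and let such a tree-partition be given. Suppose that the functions are positive and that, for each variable, the sum of $\log(\max F_j/\min F_j)$ over the functions containing it is at most $\lambda$. With the uniform proposal and a suitable pseudo tree, the crossover mean attains relative variance at most $\varepsilon^2\le1$ in time*

$$e^{O(\lambda k\delta)}\,\mathrm{poly}(k,\delta)\,n^2/\varepsilon^2,$$

*whatever the domain sizes.*

*Proof.* Let $s=O(k\delta)$ be the largest bag size. Root the tree of bags, arrange each bag as a chain, and attach each child bag below the last variable of its parent. This is a pseudo tree with $w^*\le2s$. The bags are blocks with empty keys, and we may take $\Delta=s\delta$ and $\alpha=1$.

Changing the values of one block changes $\prod_jF_j$ by a factor of at most $e^{\lambda s}$. Thus $g_b\le e^{\lambda s}$ and $K_b\le e^{\lambda s}$. Apply Corollary 1 and Theorem 1 with $t=1$, $M=\lceil260\,e^{\lambda s}s\delta\rceil$ and $N=\lceil64\,ne^{\lambda s}/\varepsilon^2\rceil$. ∎

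## 5. Separation from the AND/OR sample graph mean

The next example shows that the gain cannot be recovered by giving the graph mean a better pseudo tree, even for binary variables.

**Example 2 (Layered network).** Arrange $n=s^2$ variables with values $\pm1$ in $s\ge2$ layers of size $s$. The first layer is uniform. A variable $X_i$ in a later layer has the whole preceding layer $\mathbf y$ as its parents, and

$$F_i(x_i,\mathbf y)=\frac12\Big(1+\frac{x_i\,\psi_i(\mathbf y)}{\sqrt{2s}}\Big).$$

Here $\psi_i$ is any function with values $\pm1$ that depends on all of $\mathbf y$, such as majority for odd $s$. Then $Z=1$. Let $Q$ be uniform.

**Theorem 4.** *In Example 2 the following hold for every $N$.*

*(a) For every pseudo tree, $\mathrm{Var}[\widehat Z_{\rm graph}]\ge(3/2)^{s-1}/N-6$.*

*(b) Let $T$ be the chain that lists the layers in order. With the layers as blocks, empty keys, $M=2$ and $t=640$, we have $\mathrm{Var}[\widehat Z_{\rm cross}]\le e^{112s/N}-1$.*

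*Proof.* For each layer after the first, the second moment of $g_b(u,\cdot)$ equals $\kappa=(1+\frac1{2s})^s\in[3/2,\sqrt e]$ for every $u$. In particular $\mathrm{Ex}[w^2]=\kappa^{s-1}$.

(b) Here $\alpha=1$ and $p=0.55$. By (6), $\theta_b\le(\kappa-1)/(1-p\kappa)<7$. Theorem 3(a) gives the claim.

(a) Consecutive layers are completely joined, so the primal graph stays connected when fewer than $s$ vertices are removed. Suppose $|C_i|<s$. By the separation property, $C_i$ then contains every variable outside the subtree of $X_i$. It follows that the variables with $|C_i|<s$ form an initial path of $T$, and that each has all its predecessors as its context. For any sample $\mathbf x^k$, their factors in Definition 2 telescope to at least $1/N$.

Call a sample *isolated* if no other sample agrees with it on any context of size at least $s$. Such contexts exist, because the context of a leaf contains all its neighbors. Isolated samples are therefore distinct. For an isolated sample all the remaining factors equal $1$, so

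$$\widehat Z_{\rm graph}\ge\frac1N\sum_{k\text{ isolated}}w(\mathbf x^k).$$

Given $\mathbf x^k$, isolation has probability at least $1-s^2N2^{-s}$. Squaring and dropping the cross terms gives

$$\mathrm{Ex}[\widehat Z_{\rm graph}^2]\ge\frac{(3/2)^{s-1}}N\big(1-s^2N2^{-s}\big)\ge\frac{(3/2)^{s-1}}N-5,$$

since $\frac23s^2(3/4)^s<5$. Subtracting $Z^2=1$ proves (a). ∎

## 6. Optimality of the trade-off

We now ask whether another way of recombining samples could do better with the same number of function evaluations.

Fix a rooted tree on $n\ge2$ variables, used as both primal graph and pseudo tree, with blocks as in Example 1. Let all domains have size $d$ and let $Q$ be uniform. Given numbers $K_i\ge1$, let $\mathcal M_d$ be the class of models with one function per edge, $Z>0$, and local second moments at most $K_i$. Let $\Theta^*$ be the value of $\Theta$ that the recursion in (6) gives for these $K_i$ and $p=1/M$.

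**Definition 7 (Safe linear rule).** A linear rule is an estimate $\sum_{\mathbf x}\mu(\mathbf x)w(\mathbf x)$, where $\mu$ is a random nonnegative measure whose distribution does not depend on the functions. It has *budget* $(N,M)$ if the marginal of $\mu$ on each variable has at most $N$ support points and the marginal on each edge has at most $MN$. It is *safe* if, on every model over the tree, it is unbiased and its variance is at most that of $\widehat Z_{\rm or}$ with $N$ samples.

The three means of Gogate and Dechter are safe rules with budget $(N,1)$. By Theorem 2, the crossover mean is a safe rule with budget $(N,M)$ for every $t$.

**Theorem 5.** *Fix $N\ge1$ and $M\ge2$.*

*(a) For $t\ge64n$ and every $d$, the relative variance of $\widehat Z_{\rm cross}$ on $\mathcal M_d$ is at most $e^{44\Theta^*/N}-1$.*

*(b) For any safe linear rules $\widehat Z_d$ with budget $(N,M)$,*
$$\liminf_{d\to\infty}\ \sup_{\mathcal M_d}\ \frac{\mathrm{Var}[\widehat Z_d]}{Z^2}\ge\frac{\Theta^*}{2N}.$$

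The proof is in Appendix A.2. In this class, the sample size needed for relative variance $\varepsilon^2\le1$ at all domain sizes is thus $\Theta^*/\varepsilon^2$, up to absolute constants and rounding.

**Example 3 (A threshold on paths).** On a path with all $K_i=K>1$,
$$\Theta^*=(K-1)\sum_{j=0}^{n-1}(n-j)(K/M)^j.$$
For fixed $K$ and $M$, the optimal sample size has order $n$ if $M>K$, order $n^2$ if $M=K$, and order $(K/M)^n$ if $M<K$.

**Example 4 (Branching).** Take a complete $\Delta$-ary tree with $\Delta\ge2$ and all $K_i=K>1$, and fix $2\le M\le K\Delta$. The values at successive heights satisfy $\theta_{h+1}\ge K-1+\theta_h$, so they are unbounded. Moreover, $y_h=(1+\theta_h/M)/M$ satisfies $y_{h+1}\ge y_h^\Delta$. Hence $\Theta^*=2^{\Omega(n)}$. An overhead of order $K\Delta$, as in Corollary 1, is therefore necessary for safe linear rules.

## 7. Discussion and Related work

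### 7.1. Cross-match and product-form estimates

Recombining independently sampled coordinates underlies cross-match estimates (Kong, Liu, and Wong, 1997), tensor Monte Carlo (Aitchison, 2019) and product-form estimators (Kuntz et al., 2022). Summing over all combinations can cost $N^{w^*+1}$ per variable. For fully factorized proposals we do not claim a smaller variance than these estimators at the same $N$. Our advantage there is a cost linear in $N$.

The closest precursor of our construction is the multiple matching of Lin, Zhang, Cheng, and Chen (2005). They average weights over a few pairings of consecutive states, in a particle filter whose proposal ignores the previous state. Lindsten et al. (2017) use a related device on trees. We add dependent proposals, the comparison with the graph mean at every sample size, and the matching bounds of Theorem 5.

### 7.2. Resampling and abstraction sampling

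Under regularity assumptions, particle filters have relative variance linear in the length of a chain, and they can remain stable when each particle interacts with few others (Whiteley, Lee, and Heine, 2016; Sen, 2022). Abstraction sampling (Broka et al., 2018; Kask et al., 2020) brings stratification to AND/OR spaces. These methods change which samples are drawn, and we know of no analogue of Theorem 2 for them. Because they use the function values while sampling, Theorem 5(b) does not apply to them.

### 7.3. Origin of the moves

Rule (3) is the acceptance rule of Barker (1965). Berrett et al. (2020) use it for parallel pairwise swaps in the conditional permutation test. Harchaoui, Liu, and Pal (2020) study the exact weighted average over all pairings. Exchanges between samples that agree on the conditioning variables, as in our shuffle, were used in particle filtering by Dubuisson, Gonzales, and Nguyen (2013).

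The last two relations in Theorem 2 rest on the classical sufficiency of clique counts in decomposable models (Lauritzen, 1996). The operator comparison in Lemma 4 follows the approach of Peskun (1973) and Tierney (1998).

## 8. Conclusion

The AND/OR sample graph mean can be improved using the same samples and the same order of time and space. The crossover mean is never worse under convex loss, and on some binary networks it needs $O(\sqrt n)$ samples where the graph mean needs $2^{\Omega(\sqrt n)}$. On trees with uniform proposals and large domains, it attains the optimal trade-off between evaluations and sample size among safe linear rules, up to a constant.

*Future work:* Our results are theoretical, and we have not optimized the constants. The quantitative bounds need $\alpha>0$, so a deterministic dependence of the proposal across blocks has to be absorbed into the keys. It remains to weaken this requirement and to study the choice of blocks on benchmark networks.

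## A. Proofs

### A.1. Proof of Theorem 3

We analyze one block and then use induction on the tree of blocks. Fix a real number $0<N_0\le N$, and put

$$\beta=\alpha/2,\qquad\gamma=\frac{16}{\alpha^2N_0}.$$

**One block.** Fix $b$ and condition on $u_1,\dots,u_N$. Assume for now that every key class has at least $N_0$ rows. Write $g_k=g_b(u_k,\cdot)$. Under $q_k$, this function has mean $1$ and second moment at most $K_b$.

For the analysis, add to the table one column $\sigma_c$ of *labels* for each $c\in chi(b)$. Each such column is a permutation of $\{1,\dots,N\}$, and initially $\sigma_c(k)=k$. In a crossover the labels travel with $v_k$. In a shuffle, $\sigma_c$ is refilled last, as a variable with context $C_c$. Lemma 1 holds for labeled tables with the same proof, and the labels do not affect the evolution of the $v_k$. By (2) and the definition of a shuffle,

$$\text{a row with label $l$ in column $\sigma_c$ always has the value $\mathbf x^l_{C_c}$ on $C_c$.}\tag{7}$$

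Let $\pi$ be the distribution on labeled tables under which the $v_k\sim q_k$ and the label columns are all independent, each label column being a uniform permutation. Norms and inner products of functions refer to $L^2(\pi)$.

As in Lemma 2, the Markov operator $\Pi$ of a shuffle is a conditional expectation, and hence an orthogonal projection. So is the operator of a crossover with a fixed pairing. The operator $S$ of a crossover is an average of such projections, so it is self-adjoint and $0\preceq S\preceq I$.

Fix $a\in[0,\infty)^N$ and define

$$h_0=\sum_ka_k\big(g_k(v_k)-1\big),\qquad h_{c,l}=\sum_ka_k\,g_k(v_k)\,\mathbf 1\{\sigma_c(k)=l\}.$$

By independence, and because each label occurs in exactly one row,

$$\|h_0\|^2\le\chi_b\|a\|_2^2,\qquad\sum_l\|h_{c,l}\|^2\le K_b\|a\|_2^2.\tag{8}$$

**Lemma 3.** *For $s\ge0$ let $\Psi_s=4(1-\beta)^s\|a\|_2^2+2\|a\|_1^2/(\beta^2N_0)$. Then, for every $c\in chi(b)$,*

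$$\langle h_0,S^sh_0\rangle\le\chi_b\Psi_s,\qquad\sum_l\langle h_{c,l},S^sh_{c,l}\rangle\le K_b\Psi_s.$$

*The first inequality also holds when $b$ has no children.*

*Proof. First inequality.* Fix a row $k$ whose class has size $r\ge N_0$, and a function $\varphi$ of $v_k$ with mean zero. For $l\ne k$ in the same class, let $\psi_l(v_k,v_l)$ be the expected value of $\varphi$ after an attempted exchange of rows $k$ and $l$. It is a conditional expectation of $\varphi$, so $\|\psi_l\|\le\|\varphi\|$. The partner of $k$ is uniform on its class, so

$$S\varphi=\frac1r\Big(\varphi+\sum_{l\ne k}\psi_l\Big).$$

We have $\mathrm{Ex}[\psi_l\mid v_k]=G_l\varphi$, where $G_l$ is the Markov kernel that proposes $v'\sim q_l$ and accepts with probability (3). This kernel preserves $q_k$. Summing (5) over $v'$ gives $q_l\ge\alpha q_k$, and likewise $q_k\ge\alpha q_l$. On their common support,

$$G_l(v,v')\ge\frac{q_k(v')}{q_k(v')/q_l(v')+q_k(v)/q_l(v)}\ge\beta\,q_k(v').$$

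Thus $G_l$ is a mixture of an independent draw from $q_k$, with weight $\beta$, and another kernel that preserves $q_k$. Hence $\|G_l\varphi\|\le(1-\beta)\|\varphi\|$.

Put $G\varphi=r^{-1}\sum_{l\ne k}G_l\varphi$. This is again a function of $v_k$ with mean zero, and $\|G\varphi\|\le(1-\beta)\|\varphi\|$. Moreover,

$$S\varphi-G\varphi=\frac1r\Big(\varphi+\sum_{l\ne k}(\psi_l-G_l\varphi)\Big).$$

Given $v_k$, the terms $\psi_l-G_l\varphi$ are independent and centered. So the $r$ terms in parentheses are orthogonal, and each has norm at most $\|\varphi\|$. This gives $\|S\varphi-G\varphi\|\le\|\varphi\|/\sqrt{N_0}$. Since $S$ is a contraction,

$$\|S^j\varphi-G^j\varphi\|\le\sum_{i=0}^{j-1}\|S^{j-1-i}(S-G)G^i\varphi\|\le\frac{\|\varphi\|}{\beta\sqrt{N_0}}.$$

Apply this to $\varphi=g_k-1$ in each row $k$. The resulting functions $G^j\varphi$ for different rows are independent and centered. Therefore

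$$\|S^jh_0\|\le\sqrt{\chi_b}\,\Big((1-\beta)^j\|a\|_2+\frac{\|a\|_1}{\beta\sqrt{N_0}}\Big).$$

Take $j=\lfloor s/2\rfloor$. Then $\langle h_0,S^sh_0\rangle\le\|S^jh_0\|^2$, and $(1-\beta)^{2j}\le2(1-\beta)^s$ because $\beta\le1/2$. The first inequality follows from $(x+y)^2\le2x^2+2y^2$.

*Second inequality.* Run $s$ crossovers from a table drawn from $\pi$. Let $E_{kk'}$ be the event that the label of column $\sigma_c$ which starts in row $k$ ends in row $k'$.

By (5), each attempted exchange succeeds with probability at least $\alpha/(1+\alpha)\ge\beta$. In one crossover, a label in row $k'$ therefore stays there with probability at most $1-\beta+1/N_0$. A label elsewhere moves to row $k'$ with probability at most $1/N_0$. Given the initial table, the probability $y_i$ that our label is in row $k'$ at time $i$ thus satisfies $y_{i+1}\le(1-\beta)y_i+1/N_0$. Hence

$$\Pr[E_{kk'}\mid\text{initial table}]\le\delta_{kk'}:=(1-\beta)^s\,\mathbf 1\{k=k'\}+\frac1{\beta N_0}.$$

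By reversibility, the same bound holds given the final table. Write $v_k(i)$ for the entry of row $k$ at time $i$. The Cauchy–Schwarz inequality gives

$$\mathrm{Ex}\big[g_k(v_k(0))\,g_{k'}(v_{k'}(s))\,\mathbf 1_{E_{kk'}}\big]\le K_b\,\delta_{kk'}.$$

Multiply by $a_ka_{k'}$ and sum over $k,k'$. The left side becomes $\sum_l\langle h_{c,l},S^sh_{c,l}\rangle$, and the right side is at most $K_b\Psi_s$. ∎

Lemma 3 concerns crossovers alone. The estimator also merges equal contexts inside each table, and $\Pi$ need not commute with $S$. The next lemma handles this, and it is the reason for including shuffles in the algorithm. For a function $h$ on labeled tables, write

$$\bar h=\frac1M\sum_{j=1}^M(\Pi h)(\omega^j).$$

**Lemma 4.** *Let $\tau=Mt/4$. If $\omega^1\sim\pi$, then $\mathrm{Ex}[\bar h^2]\le\|h\|^2$ and*

$$\mathrm{Ex}[\bar h^2]\le\frac{\|h\|^2}M+2\sum_{s\ge0}\frac{\tau^s}{(1+\tau)^{s+1}}\langle h,S^sh\rangle.$$

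*Proof.* The chain is stationary, so the first bound is Jensen's inequality.

Let $A=\Pi S\Pi$, so that $0\preceq A\preceq I$. One step of the chain has operator $\Pi S$. For $i\ne j$ this gives

$$\mathrm{Ex}\big[\Pi h(\omega^i)\,\Pi h(\omega^j)\big]=\langle h,A^{t|i-j|}h\rangle.$$

For $x\in[0,1)$ we have $1-x^t\ge t(1-x)x^t$, and so

$$\frac1{M^2}\sum_{i\ne j}x^{t|i-j|}\le\min\Big\{1,\frac2{Mt(1-x)}\Big\}\le\frac2{1+2\tau(1-x)}.$$

The outer inequality also holds at $x=1$. By the spectral theorem,

$$\mathrm{Ex}[\bar h^2]\le\frac{\|h\|^2}M+2\big\langle h,(I+2\tau(I-A))^{-1}h\big\rangle.$$

For any function $f$, the bounds $0\preceq I-S\preceq I$ give

$$\langle f,(I-S)f\rangle\le2\langle\Pi f,(I-S)\Pi f\rangle+2\|f-\Pi f\|^2=2\langle f,(I-A)f\rangle.$$

Thus $I+2\tau(I-A)\succeq I+\tau(I-S)$. Inversion reverses the order of positive definite operators, and

$$(I+\tau(I-S))^{-1}=\sum_{s\ge0}\frac{\tau^s}{(1+\tau)^{s+1}}S^s.\qquad∎$$

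Our chain starts with identity labels. Both moves commute with renaming the labels, and renaming changes neither $\bar h_0$ nor $\sum_l\bar h_{c,l}^2$. After an independent uniform renaming in each column, the first table has distribution $\pi$. Lemma 4 therefore applies to these two quantities. Since

$$\sum_{s\ge0}\frac{\tau^s(1-\beta)^s}{(1+\tau)^{s+1}}=\frac1{1+\tau\beta}\le\frac8{\alpha Mt},$$

Lemmas 3 and 4 and inequality (8) yield

$$\mathrm{Ex}[\bar h_0^2]\le\chi_bW(a),\qquad\sum_l\mathrm{Ex}[\bar h_{c,l}^2]\le K_bW(a),\tag{9}$$

where

$$W(a)=\min\big\{\|a\|_2^2,\ \ p\|a\|_2^2+\gamma\|a\|_1^2\big\}.$$

Also $\mathrm{Ex}[\bar h_0]=0$.

**Induction over blocks.** Call a block *deficient* if one of its key classes has fewer than $N_0$ rows. The root block is never deficient. Put $U_b\equiv1$ if $b$ is deficient, and otherwise

$$U_b(u)=\sum_v\overline Q_b(v\mid u)\,g_b(u,v)\prod_{c\in chi(b)}U_c\big((u,v)_{C_c}\big).$$

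Since $w/Z=\prod_bg_b$, the root value $U$ equals $\widehat Z_{\rm cross}/Z$ whenever no block is deficient.

Let $e_b$ be the product of $1+\gamma\theta_{b'}$ over $b$ and its descendant blocks $b'$. We claim that, given the samples on the ancestor blocks of $b$, every $a\in[0,\infty)^N$ satisfies

$$\mathrm{Ex}\Big[\sum_ka_kU_b(u_k)\Big]=\|a\|_1,\qquad
\mathrm{Ex}\Big[\Big(\sum_ka_kU_b(u_k)\Big)^2\Big]\le e_b\big(\|a\|_1^2+p\theta_b\|a\|_2^2\big).\tag{10}$$

The conditioning determines whether $b$ is deficient, and if it is, (10) is immediate. Suppose that it is not, and that (10) holds for its children. For a tuple of labels $\mathbf l=(l_c)_{c\in chi(b)}$, let $\nu(\mathbf l)\ge0$ be the value of $\bar h$ for

$$h=\sum_ka_k\,g_k(v_k)\,\mathbf 1\{\sigma_c(k)=l_c\text{ for all }c\}.$$

By Lemma 1 and (7),

$$\sum_ka_kU_b(u_k)=\sum_{\mathbf l}\nu(\mathbf l)\prod_cU_c\big(\mathbf x^{l_c}_{C_c}\big).\tag{11}$$

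The total mass of $\nu$ is $\|a\|_1+\bar h_0$, and its marginal in coordinate $c$ is $l\mapsto\bar h_{c,l}$.

Condition also on all the labeled tables of $b$. This fixes $\nu$. The functions $U_c$ are then independent, and each satisfies (10), because its distribution depends only on the sampled values of $C_c$. Taking expectations in (11) proves the first part of (10) for $b$.

For the second part, apply (10) to the children one after another. This is permitted because each application produces a nonnegative combination of squares of sums of the form (11), with nonnegative coefficients and one child fewer. Writing $\rho_c=p\theta_c$, we find that the conditional second moment of (11) is at most

$$\Big(\prod_ce_c\Big)\sum_{\mathbf l,\mathbf l'}\nu(\mathbf l)\nu(\mathbf l')\prod_c\big(1+\rho_c\mathbf 1\{l_c=l'_c\}\big).$$

Order the children and put $r_c=\rho_c\prod_{c'<c}(1+\rho_{c'})$. Telescoping gives

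$$\prod_c\big(1+\rho_c\mathbf 1\{l_c=l'_c\}\big)\le1+\sum_cr_c\mathbf 1\{l_c=l'_c\}.$$

By (6), $\chi_b+K_b\sum_cr_c=\theta_b$. Taking expectations and using (9), we obtain

$$\begin{aligned}
\mathrm{Ex}\Big[\Big(\sum_ka_kU_b(u_k)\Big)^2\Big]
&\le\Big(\prod_ce_c\Big)\Big(\|a\|_1^2+\mathrm{Ex}[\bar h_0^2]+\sum_cr_c\sum_l\mathrm{Ex}[\bar h_{c,l}^2]\Big)\\
&\le\Big(\prod_ce_c\Big)\big(\|a\|_1^2+\theta_bW(a)\big).
\end{aligned}\tag{12}$$

The second term in the minimum defining $W$ now gives (10). The argument includes leaf blocks, for which the products and sums over $c$ are empty.

At the root, take $a_k=1/N$ in (12) and use $W(a)\le1/N\le\gamma$. This gives

$$\mathrm{Ex}[U]=1,\qquad\mathrm{Ex}[U^2]\le\prod_b(1+\gamma\theta_b)\le e^{\gamma\Theta}.$$

For part (a), take $N_0=N$. No block is deficient, and the bound follows.

For part (b), take $N_0=\eta N/2$. Each key has at most $1/\eta$ values of positive probability. By Chernoff's bound, each such value occurs fewer than $N_0$ times with probability at most $e^{-\eta N/8}$. So some block is deficient with probability at most $(B/\eta)e^{-\eta N/8}$. Chebyshev's inequality for $U$ completes the proof. ∎

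### A.2. Proof of Theorem 5

(a) Here $\alpha=1$ and $p\le(1+1/n)/M$. The quantity $\Theta$ is nondecreasing in each $K_i$, and it is a polynomial in $p$ of degree less than $n$ with nonnegative coefficients. Hence $\Theta\le e\,\Theta^*$. Theorem 3(a) gives the claim, since $16e<44$.

(b) Let $\mu$ be the measure of a safe rule with budget $(N,M)$, and write $\mu_J$ for its marginal on a set $J$ of variables. For nonempty $J$, let $\ell(J)$ be the number of edges in the smallest subtree that contains $J$.

*Step 1: safety forces collisions.* On the model with $w\equiv1$, the conventional mean has variance zero. Hence $\mu$ is almost surely a probability measure. On the model with $w=\mathbf 1\{x_i=y\}$, safety gives $\mathrm{Ex}[\mu_i(y)^2]\le d^{-2}+(Nd)^{-1}$. Summing over $y$,

$$\mathrm{Ex}\Big[\sum_y\mu_i(y)^2\Big]\le\frac{1+N/d}N.$$

The entropy $H$ of any distribution $\xi$ satisfies $\sum_y\xi(y)^2\ge e^{-H(\xi)}$. With Jensen's inequality this gives

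$$\mathrm{Ex}[H(\mu_i)]\ge\log N-\log(1+N/d).$$

By the budget, $H(\mu_i)\le\log N$ for every variable and $H(\mu_{ij})\le\log(MN)$ for every edge. Apply the chain rule along the smallest subtree containing $J$, and drop all conditioning except that on the parent. This yields

$$H(\mu_J)\le\log N+\sum_{i\to j}\big(H(\mu_{ij})-H(\mu_i)\big),$$

where the sum runs over the $\ell(J)$ edges of that subtree. Taking expectations and using Jensen's inequality again,

$$\mathrm{Ex}\Big[\sum_y\mu_J(y)^2\Big]\ge e^{-\mathrm{Ex}[H(\mu_J)]}\ge\frac1N\big(M(1+N/d)\big)^{-\ell(J)}.\tag{13}$$

*Step 2: a random model.* Let $d>\max_iK_i$. For each $i$, choose a nonnegative function on $d$ points with mean $1$ and mean square $K_i$. One exists by interpolating between a constant and a point mass. Let $g_i$ be its composition with a uniform random permutation, independently for each $i$.

Define a model by placing the factor $g_i(x_i)/d$ in the function of one edge at $X_i$. Then $w=\prod_ig_i$ and $Z=1$, and the model belongs to $\mathcal M_d$.

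Put $\chi_i=K_i-1$ and $\chi_J=\prod_{i\in J}\chi_i$. The expectation of $g_i(y)g_i(y')$ is $K_i$ if $y=y'$, and $1-\chi_i/(d-1)$ otherwise. In both cases it is at least

$$\Big(1-\frac{\chi_i}{d-1}\Big)\big(1+\chi_i\mathbf 1\{y=y'\}\big).$$

The measure $\mu$ is nonnegative and independent of the model. Averaging over both gives

$$\mathrm{Ex}[\widehat Z_d^2]\ge\prod_i\Big(1-\frac{\chi_i}{d-1}\Big)\Big(1+\sum_{J\ne\emptyset}\chi_J\,\mathrm{Ex}\Big[\sum_y\mu_J(y)^2\Big]\Big).$$

Some model in $\mathcal M_d$ attains at least this average. By (13), the limit inferior in the theorem is at least

$$\frac1N\sum_{J\ne\emptyset}\chi_JM^{-\ell(J)}.\tag{14}$$

*Step 3: comparison with $\Theta^*$.* Expand the recursion in (6) with $p=1/M$. By induction,

$$\theta_i=\sum_J\chi_JM^{-\ell(J\cup\{X_i\})},$$

where $J$ ranges over the nonempty subsets of the subtree rooted at $X_i$. A given $J$ contributes to $\theta_i$ exactly when $X_i$ is its lowest common ancestor or lies above that ancestor. If $X_i$ lies $r\ge0$ edges above it, then $\ell(J\cup\{X_i\})=\ell(J)+r$. Since $M\ge2$,

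$$\Theta^*\le\sum_{r\ge0}M^{-r}\sum_{J\ne\emptyset}\chi_JM^{-\ell(J)}\le2\sum_{J\ne\emptyset}\chi_JM^{-\ell(J)}.$$

Together with (14), this proves (b). ∎
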